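# Worst-Case Averaging Error in Moving Neighborhood Networks That Are Balanced Only in the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ agents that perform independent stationary random walks on a fixed strongly connected aperiodic digraph and communicate through random one-way links when they meet. If every realization of the communication graph is balanced, they are known to agree on their initial average. We determine what is lost when only the expected graph is balanced. Let $\alpha\le 1/2$ bound the step size times the maximum weighted degree. For independent links and initial states in $[0,1]$, the worst-case mean square error has order $\alpha/n$ if the walks are memoryless. It has order $\min\{1,\alpha/n+n^2\alpha^2\}$ if an explicit memory coefficient of the walk is nonzero. The latter condition holds for almost every choice of weights on each such digraph with at least two nodes. Under it, the worst-case error vanishes as $n\to\infty$ if and only if $n\alpha\to0$, and $O(1/\alpha)$ agents can hold almost all the influence on the outcome, however large $n$ is.

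## 1. Introduction

A consensus protocol is often used to compute the average of the agents' initial states. It then matters which value the agents agree on. On a directed network the standard condition that preserves the average is balance: each agent has equal weighted in-degree and out-degree [11].

In the moving neighborhood model [12, 15], agents perform random walks on a graph and communicate when they occupy the same node. Shang [14] extended the model to weighted digraphs, unreliable one-way links and unequal coupling weights. His result is almost sure average consensus for step sizes $\varepsilon<1/\triangle$, where $\triangle$ is the maximum weighted degree. It assumes that every realization of the communication graph is balanced. His analysis is organized around the ergodic limit $E^*(L)$ of the expected Laplacian, so one may ask whether it is enough for $E^*(L)$ to be balanced.

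Agreement itself does not need balance [16]. For graphs drawn independently at each step, the limit has been studied in [7, 8, 13, 16], and balance in the mean is an adequate substitute. The closest result to ours is due to Frasca and Hendrickx [8]. In that setting the limit is unbiased, and they bound its mean square error by local quantities, whatever the topology. For uncorrelated updates their bound is $O(1/n)$. They suggest quantifying the role of correlations between updates across the history of the system. Recent work on Markov switching treats other questions, such as the rate of push-sum [9] and the response to additive noise [3].

In a moving neighborhood network, correlations in time are built in, because a meeting changes the chance that the same agents meet again. Some bias is therefore to be expected. We find the order of the worst-case error, jointly in $n$ and $\varepsilon\triangle$, for every walk whose memory coefficient $\beta$, defined in (4), is nonzero. The lower bound comes from a chain of directed triangles in which small biases compound from each agent to the next. The upper bound shows that no network is worse, up to constants depending only on the walk. Thus, once balance is relaxed, a guarantee of vanishing error requires $\varepsilon=o(1/(n\triangle))$ in place of $\varepsilon<1/\triangle$.

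The mechanism behind the example is related to flashing ratchets and Parrondo's paradox [5]. The effect of perturbations on the influence of agents in a static network is studied in [6]. Our proofs borrow entrywise perturbation bounds for Markov chains [10], the quadratic comparison function of Touri and Nedić [17], and the standard Poisson equation correction for Markov noise. The sum estimated in (14) is a weighted analogue of Chazelle's total $1$-energy [4].

Section 2 describes the model. Section 3 gives the lemmas and the main results, which are proved in Section 4.

## 2. Problem setup

Let $\bar G$ be a weighted digraph on $m$ nodes, with loops allowed. Let $Q$ be the transition matrix of the walk that follows each arc with probability proportional to its weight.

**Assumption 1.** $\bar G$ is strongly connected and aperiodic.

Write $\pi$ for the stationary distribution and put $\kappa=\pi^T\pi$. The walk is *memoryless* if $Q=\mathbf 1\pi^T$. The positions $Y_1(t),\dots,Y_n(t)$, $t\in\mathbb Z$, of the $n\ge2$ agents are independent stationary walks. For $i\neq j$, let $\chi_{ij}(t)$ be the indicator of $Y_i(t)=Y_j(t)$, so that $E\chi_{ij}(t)=\kappa$.

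Fix nonnegative weights $B=(b_{ij})$ and linkage probabilities $P=(p_{ij})$, both with zero diagonal. The arcs *offered* at time $t$ form a random $0$–$1$ matrix $Z(t)$ with mean $P$. These matrices are i.i.d. in time and independent of the walks. The entries of a single matrix may be dependent. Starting from a deterministic $X(0)\in[0,1]^n$, the agents run the protocol of [14]:

$$X_i(t+1)=X_i(t)+\varepsilon\sum_{j\ne i}b_{ij}Z_{ij}(t)\chi_{ij}(t)\big(X_j(t)-X_i(t)\big).\tag{1}$$

We write this as $X(t+1)=F(t)X(t)$. Put $\triangle=\max_i\sum_jb_{ij}$, and suppose throughout that

$$\varepsilon\triangle\le\alpha\le 1/2.$$

Then $F(t)$ is a stochastic matrix with $F_{ii}(t)\ge1-\alpha$. Let $H=(h_{ij})$, where $h_{ij}=\varepsilon b_{ij}p_{ij}$.

**Assumption 2.** $H$ is irreducible, and $\sum_jh_{ij}=\sum_jh_{ji}$ for every $i$.

The second condition says that $\mathbf 1^TE^*(L)=0$. It implies that all row and column sums of $H$ are at most $\alpha$.

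A *network* is a choice of $\varepsilon$, $B$ and the law of $Z$ that meets these conditions. It is *positive* if $b_{ij},p_{ij}>0$ for all $i\ne j$, as required in [14]. The states converge to a common limit $X_\infty$ (Lemma 3). For fixed $Q$, define

$$M_{\rm dep}(n,\alpha)=\sup E\Big(X_\infty-\frac1n\sum_iX_i(0)\Big)^2,$$

where the supremum is over positive networks and $X(0)\in[0,1]^n$. Define $M_{\rm ind}(n,\alpha)$ in the same way, with the entries of $Z(t)$ required to be independent.

**Remark 1.** If $m\ge2$, any two agents are alone at a node with positive probability. Balance of every realization then forces $b_{ij}Z_{ij}(t)=b_{ji}Z_{ji}(t)$ almost surely. Some relaxation of that hypothesis is therefore needed for one-way links to occur at all.

**Remark 2.** Below, positive constants $c,C$, thresholds such as $\alpha_0,\eta_0,\ell_0$, and the constants in $O(\cdot)$ depend only on $Q$. The values of $c$ and $C$ may change between occurrences.

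## 3. Preliminaries and main results

We use three standard facts.

**Lemma 1.**

*(a) Under Assumption 1 there is $\rho<1$ such that $|Q^t(x,y)/\pi_y-1|\le C\rho^t$ for all $x,y$ and $t\ge0$.*

*(b) (Markov chain tree theorem [1].) For an irreducible finite chain with jump rates $r_{ij}$, the stationary probability of $i$ is proportional to the sum, over spanning trees directed toward $i$, of the product of the rates on the tree.*

*(c) (Efron–Stein; see [2, Chapter 3].) If a function of independent variables changes by at most $c_i$ when its $i$th variable is changed, then its variance is at most $\sum_ic_i^2$.*

Let $\mathcal F_t$ be generated by $Y(u)$, $u\le t$, and $Z(u)$, $u<t$. Let $\mathcal G_t$ be generated by $Y(u),Z(u)$, $u\ge t$. Lemma 1(a) gives

$$\big|E[\chi_{ij}(t+s)\mid\mathcal F_t]-\kappa\big|\le C\rho^s.\tag{2}$$

Lemma 1(a) also holds for the reversed walk. Hence, if $g$ is a function of the positions of at most three agents at time $s$, then

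$$\big|E[g\mid\mathcal G_t]-Eg\big|\le C\rho^{t-s}\|g\|_\infty,\qquad t\ge s.\tag{3}$$

Define the *memory coefficient*

$$\beta=\sum_{t\ge1}\sum_{x,y}\pi_x^2\,Q^t(x,y)\big(Q^t(x,y)-\pi_y\big).\tag{4}$$

For three independent walkers, $\beta=\sum_{t\ge1}E[\chi_{12}(0)(\chi_{12}(t)-\chi_{13}(t))]$. It compares an agent's future meetings with its present partner to its future meetings with a stranger.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) If the walk is not memoryless, and $Q$ is doubly stochastic or has all diagonal entries at least $1/2$, then $\beta>0$.*

*(b) If $m\ge2$, then $\beta\ne0$ for Lebesgue almost every choice of positive weights on the arcs of $\bar G$.*

For instance, the simple random walk on an undirected triangle has $\kappa=1/3$ and $\beta=2/27$.

**Lemma 3.** *Under Assumptions 1 and 2, almost surely $F(s)\cdots F(t)\to\mathbf 1\nu(t)^T$ as $s\to\infty$. The probability vectors $\nu(t)$ form a stationary sequence, $\nu(t)$ is $\mathcal G_t$-measurable, and*

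$$\nu(t)^T=\nu(t+1)^TF(t).\tag{5}$$

*The vector $w=E\nu(0)$ is positive. For fixed $Q$ it depends only on $H$, and it does so continuously.*

In particular $X_\infty=\nu(0)^TX(0)$ and $EX_\infty=w^TX(0)$. We call $w_i$ the *influence* of agent $i$. The limit is unbiased for all initial states exactly when $w$ is uniform.

The key quantity in the analysis is

$$J_{ij}=E[\nu_i(1)\chi_{ij}(0)],\qquad i\ne j.$$

**Lemma 4.** *Under Assumptions 1 and 2,*

$$e^{-C\alpha}\le \frac{J_{ij}}{\kappa w_i}\le e^{C\alpha}.\tag{6}$$

*Moreover, there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$,*

$$J_{ij}=\kappa w_i+\beta\,(h_{ji}w_j-h_{ij}w_i)+O(\alpha^2w_i).\tag{7}$$

The errors here are relative to $w_i$ and uniform in $n$. This matters because some influences will be exponentially small.

For $n\ge3$, let $T_n$ be the sum of the adjacency matrices of the directed triangles

$$k\to k+1\to k+2\to k,\qquad 1\le k\le n-2.$$

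This matrix is irreducible and balanced, and its row sums are at most $3$. We can now state the main results.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Every network satisfies $w_i/w_j\le e^{Cn\alpha}$ for all $i,j$.*

*(b) There is $\eta_0>0$ such that, if $H=\eta T_n$ with $0<\eta\le\eta_0$, then for all $i<j$,*

$$\log\frac{w_i}{w_j}=\frac{2\beta}{3\kappa}\,\eta\,(j-i)+O\big(\eta+\eta^2(j-i)\big).$$

*(c) If $\beta\ne0$, there is $\ell_0\geq 2$ with the following property. For every $n\ge3$ and $0<\alpha\le1/2$, some positive network with all linkage probabilities equal to $1$ satisfies*

$$w_{i+\ell}\le e^{-c\alpha\ell}w_i\qquad\text{whenever }\ell\ge\ell_0\text{ and }1\le i\le n-\ell.\tag{8}$$

To see the effect of (8), start the first $\ell\geq\ell_0$ agents at $1$ and the others at $0$. The initial average is $\ell/n$. Yet summing (8) over $i$ gives $E|X_\infty-1|\le e^{-c\alpha\ell}$, whatever the value of $n$.

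**Theorem 2.** *Suppose Assumption 1 holds. Let $n\ge2$ and $0<\alpha\le1/2$, and let $(M,\sigma)$ be either $(M_{\rm dep},1)$ or $(M_{\rm ind},1/n)$.*

*(a) If $\beta\ne0$, then*

$$c\min\{1,\ \sigma\alpha+n^2\alpha^2\}\le M(n,\alpha)\le C\min\{1,\ \sigma\alpha+n^2\alpha^2\}.$$

*The upper bound also holds when $\beta=0$.*

*(b) If the walk is memoryless, then $c\,\sigma\alpha\le M(n,\alpha)\le C\sigma\alpha$.*

Thus, for $\beta\neq0$, we have $M(n,\alpha_n)\to0$ if and only if $n\alpha_n\to0$. Part (b) is included for comparison. Its upper bound is essentially that of [8].

## 4. Proofs

This section proves Lemmas 2–4 and then the two theorems.

**Proof of Lemma 2.** Write $\beta=\beta_1+\beta_2$, where

$$\beta_1=\sum_{t\ge1}\sum_{x,y}\pi_x^2\big(Q^t(x,y)-\pi_y\big)^2,\qquad \beta_2=\sum_{t\ge1}\langle f,Q^tf\rangle.$$

Here $f(x)=\pi_x-\kappa$, and inner products and norms are those of $L^2(\pi)$. We have $\beta_1>0$ unless the walk is memoryless.

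If $Q$ is doubly stochastic, then $f=0$ and $\beta_2=0$. In general put $u=\sum_{t\ge0}Q^tf$, so that $u-Qu=f$. Since $Q$ is a contraction,

$$\beta_2=\langle u-Qu,Qu\rangle=\tfrac12\big(\|u\|^2-\|Qu\|^2-\|f\|^2\big)\ge-\tfrac12.$$

If $Q=(I+R)/2$ with $R$ stochastic, then $R$ also preserves $\pi$, and $\beta_2=(\|u\|^2-\|Ru\|^2)/4\ge0$. This proves (a).

For (b), put $N=Q-\mathbf 1\pi^T$. The sums $\beta_1$ and $\beta_2$ are obtained from geometric series in $N\otimes N$ and $N$. Hence $\beta$ is a rational function of the arc weights, and it suffices to show that it is not identically zero.

Choose a simple directed cycle of length $\ell\ge2$. At each node outside it, choose the first arc of a shortest path to it. Give the chosen arcs, including those of the cycle, weight $1$, and let all other weights tend to $0$. Then $Q$ tends to a deterministic kernel whose unique stationary distribution is uniform on the cycle, and $\pi$ tends to that distribution. For each $t$, the $t$th term of $\beta_1$ tends to $(\ell-1)/\ell^2$. By Fatou's lemma $\beta_1\to\infty$, and so $\beta\to\infty$. $\square$

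**Proof of Lemma 3.** With positive probability, all agents travel together during $n$ consecutive blocks of $n^2$ steps, and every arc with $h_{ij}>0$ is offered in each block. The product of the corresponding matrices $F$ is positive, because their diagonals are positive and $H$ is irreducible. There are finitely many such products, so they contract $\max_i x_i-\min_i x_i$ by a fixed factor less than $1$.

By ergodicity this event occurs infinitely often. This gives the convergence, and stationarity, measurability and (5) follow. If the event starts at time $0$, then $\nu(0)$ is positive. Hence $w$ is positive.

Let $Q^*$ be the reversed kernel of the joint walk $Y$, and let $\bar F(y)=E[F(0)\mid Y(0)=y]$. By (5), the measure $\mu(i,y)=E[\nu_i(0);\,Y(0)=y]$ is stationary for the finite chain

$$(l,y')\longrightarrow(i,y)\quad\text{with probability }Q^*(y',y)\bar F_{li}(y).$$

This chain is irreducible: $Q^*$ is primitive, and the first coordinate can wait and then cross any prescribed arc of $H$. Its transition matrix is affine in $H$. Therefore $\mu$, and its marginal $w$, are continuous functions of the irreducible matrix $H$. $\square$

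**Proof of Lemma 4.** For $l\ne i$ define the flow $\varphi_{il}(t)=\nu_i(t+1)F_{il}(t)$. It is nonnegative and $\mathcal G_t$-measurable, and its mean is $f_{il}=h_{il}J_{il}$. Equation (5) reads

$$\nu_i(t)-\nu_i(t+1)=\sum_{l\ne i}\big(\varphi_{li}(t)-\varphi_{il}(t)\big).$$

Taking expectations and using $J_{il}\le w_i$, we obtain

$$\sum_lf_{li}=\sum_lf_{il}\le\alpha w_i.\tag{9}$$

Let $g$ be as in (3). Then $\operatorname{Cov}(g,\nu_i(t))\to0$ as $t\to\infty$, so telescoping gives

$$\operatorname{Cov}(g,\nu_i(s+1))=\sum_{t>s}\sum_{l\ne i}E\big[(g-Eg)(\varphi_{li}(t)-\varphi_{il}(t))\big].\tag{10}$$

Condition each term on $\mathcal G_t$, and apply (3) and (9). This yields

$$|\operatorname{Cov}(g,\nu_i(s+1))|\le C\alpha w_i\|g\|_\infty.\tag{11}$$

In particular $J_{ij}=(\kappa+O(\alpha))w_i$.

Next choose $s\ge1$, depending only on $Q$, such that $E[\chi_{ij}(0)\mid\mathcal G_s]\ge\kappa/2$. By (5), $\nu_i(1)\ge2^{1-s}\nu_i(s)$. Hence $J_{ij}\ge2^{-s}\kappa w_i$. These two estimates on $J_{ij}$ give (6).

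For (7), apply (10) with $s=0$ and $g=\chi_{ij}(0)$. The variable $\psi_t=E[\chi_{ij}(0)-\kappa\mid\mathcal G_t]$ depends only on $Y_i(t),Y_j(t)$ and is $O(\rho^t)$. Put $c_t(l)=\operatorname{Cov}(\chi_{ij}(0),\chi_{il}(t))$. Applying (11) to $\psi_t\chi_{il}(t)$, which involves at most three agents, we get

$$E[(g-\kappa)\varphi_{li}(t)]=h_{li}E[\psi_t\chi_{il}(t)\nu_l(t+1)]=h_{li}w_l\big(c_t(l)+O(\alpha\rho^t)\big).$$

In the same way,

$$E[(g-\kappa)\varphi_{il}(t)]=h_{il}w_i\big(c_t(l)+O(\alpha\rho^t)\big).$$

With $\beta_2$ as in the proof of Lemma 2, the sum $\sum_{t\ge1}c_t(l)$ equals $\beta_2$ for $l\notin\{i,j\}$ and $\beta_2+\beta$ for $l=j$. Therefore

$$J_{ij}-\kappa w_i=\beta(h_{ji}w_j-h_{ij}w_i)+\beta_2\sum_l(h_{li}w_l-h_{il}w_i)+O\Big(\alpha\sum_l(h_{li}w_l+h_{il}w_i)\Big).$$

By (6), $h_{kl}w_k=\kappa^{-1}f_{kl}(1+O(\alpha))$ for all $k\neq l$. By (9), the first sum over $l$ is then $O(\alpha^2w_i)$ and the second is $O(\alpha w_i)$. This proves (7). $\square$

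**Proof of Theorem 1.** (a) By (9), $w$ is the stationary distribution for the jump rates

$$r_{ij}=h_{ij}\frac{J_{ij}}{\kappa w_i}.$$

For the rates $h_{ij}$ the stationary distribution is uniform, by Assumption 2. So the $n$ tree sums of Lemma 1(b) are equal for those rates. By (6), passing to the rates $r_{ij}$ multiplies each tree sum by a factor between $e^{-C(n-1)\alpha}$ and $e^{C(n-1)\alpha}$. This proves (a).

(b) Since $w$ depends only on $H$, we may take $B=T_n$, reliable links, $\varepsilon=\eta$ and $\alpha=3\eta$. Put $\gamma=\beta/\kappa$.

In $T_n$, the arc $k\to k+1$ has weight $2$ for $2\le k\le n-2$. The arcs $1\to2$, $n-1\to n$ and $k+2\to k$ have weight $1$. No arc has its reverse present. Thus (7) gives, on every arc,

$$f_{ij}=\kappa h_{ij}w_i\big(1-\gamma h_{ij}+O(\eta^2)\big).$$

Summing the equality in (9) over $i\le k$ gives

$$f_{k,k+1}=f_{k+1,k-1}+f_{k+2,k},$$

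where terms with an index outside $\{1,\dots,n\}$ are omitted. The cases $k=n-1$ and $k=1$ yield $w_{n-1}=(1+O(\eta^2))w_n$ and $w_1=(1+O(\eta^2))w_3$. For $2\le k\le n-2$ we obtain

$$w_k=\big(1+\gamma\eta+O(\eta^2)\big)\frac{w_{k+1}+w_{k+2}}2.$$

Put $u_k=\log(w_k/w_{k+1})$. Then $u_{n-1}=O(\eta^2)$, $u_1=-u_2+O(\eta^2)$, and

$$u_k+\tfrac12u_{k+1}=\gamma\eta+\log\cosh(u_{k+1}/2)+O(\eta^2),\qquad 2\le k\le n-2.\tag{12}$$

Let $K=2|\gamma|+1$. If $|u_{k+1}|\le K\eta$, then (12) gives

$$|u_k|\le(K-\tfrac12)\eta+(K^2/8+C)\eta^2\le K\eta,$$

provided $\eta_0$ is small enough. Downward induction, together with the relation for $u_1$, shows that all $u_k$ are $O(\eta)$, uniformly in $n$.

The right side of (12) is therefore $\gamma\eta+O(\eta^2)$. Sum (12) over the admissible $k$ in $[i,j-1]$. The end terms contribute $O(\eta)$, so

$$\frac32\sum_{k=i}^{j-1}u_k=\gamma\eta(j-i)+O\big(\eta+\eta^2(j-i)\big).$$

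This is (b).

(c) Choose $\eta_1\le\eta_0$ small and $\ell_0$ large, so that the error in (b) is at most $|\gamma|\eta(j-i)/3$ whenever $\eta\le\eta_1$ and $j-i\ge\ell_0$. Take $\varepsilon=\eta=\min\{\alpha/3,\eta_1\}$, which is at least $c\alpha$. After reversing the labels if $\beta<0$, part (b) gives

$$w_{i+\ell}\le e^{-|\gamma|\eta\ell/3}w_i,\qquad \ell\ge\ell_0.$$

To make the network positive, replace its weight matrix $B$ by

$$(1-\delta)B+\frac{3\delta}{n-1}(\mathbf 1\mathbf 1^T-I).$$

This preserves balance and the bound $\triangle\le3$. By the continuity in Lemma 3, for small $\delta>0$ the finitely many inequalities above persist with $1/3$ replaced by $1/6$ in the exponent. $\square$

**Proof of Theorem 2.** Put $S(t)=\sum_iX_i(t)$. All states remain in $[0,1]$, so the mean square error equals

$$n^{-2}\lim_{\tau\to\infty}E\big(S(\tau)-S(0)\big)^2.$$

*Step 1: the lower bound $c\sigma\alpha$, for every $Q$.* Let $k=\lfloor n/2\rfloor$, and match agent $i$ with agent $i+k$ for $i\le k$. Give both arcs of a matched pair weight $1/2$ and linkage probability $1/2$. Give all other arcs weight $1/(2n)$ and probability $1$. Take $\varepsilon=\alpha$. Start the first $k$ agents at $1$ and the others at $0$.

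The contributions of unmatched pairs to $S$ cancel. Hence

$$S(t+1)-S(t)=\frac\alpha2\sum_{i\le k}\zeta_i(t)\chi_{i,i+k}(t)\big(X_i(t)-X_{i+k}(t)\big),$$

where $\zeta_i=Z_{i+k,i}-Z_{i,i+k}$. With independent links, the $\zeta_i(t)$ are independent and centered, with variance $1/2$. In the dependent case, let one fair coin orient all matched pairs in the same direction, so that all $\zeta_i(t)$ equal a common random sign.

In both cases $S$ is a martingale. Each state moves by at most $\alpha$ per step, so $X_i(t)-X_{i+k}(t)\ge1/2$ for $0\le t\le1/(4\alpha)$. For these $t$, the second moment of the increment is at least $\alpha^2\kappa k/32$ in the independent case and $\alpha^2\kappa^2k^2/16$ in the dependent case. Summing over $t$ gives $M\ge c\sigma\alpha$.

*Step 2: the lower bound in (a).* If $n<2\ell_0$, then $n^2\alpha^2\le C\sigma\alpha$, and Step 1 suffices.

Otherwise take the network of Theorem 1(c). Its matrix $Z$ is deterministic, so it belongs to both classes. Let $A$ consist of the first $k$ agents and $A'$ of the last $k$. By (8), $w(A')\le q\,w(A)$ with $q=e^{-c\alpha n/2}$.

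Let $b$ be the larger of $|w(A)-k/n|$ and $|w(A')-k/n|$. Then $k/n-b\le q(k/n+b)$, and so

$$b\ge\frac13\cdot\frac{1-q}{1+q}\ge c\min\{1,n\alpha\}.$$

One of the initial states $\mathbf 1_A,\mathbf 1_{A'}$ produces a bias of size $b$. Thus $M\ge b^2$. Together with Step 1, this proves the lower bound.

*Step 3: two monotone quantities.* We turn to the upper bounds. For $p=1,2$ put

$$d_p(t)=\sum_{i,j}F_{ij}(t)|X_i(t)-X_j(t)|^p,$$

and let $D(x)=\sum_{i,j}h_{ij}(x_i-x_j)^2$. Consider

$$V(t)=\sum_i\nu_i(t)X_i(t)^2,\qquad U(t)=\sum_{i,k}\nu_i(t)\nu_k(t)|X_i(t)-X_k(t)|.$$

Both lie in $[0,1]$. Abbreviate $F=F(t)$, $X=X(t)$ and $\nu'=\nu(t+1)$. By (5) and $F_{ii}\ge1/2$,

$$V(t)-V(t+1)=\sum_i\nu_i'\sum_{j<l}F_{ij}F_{il}(X_j-X_l)^2\ge\frac12\sum_{i,j}\nu_i'F_{ij}(X_i-X_j)^2.\tag{13}$$

Similarly,

$$U(t)-U(t+1)=\sum_{i,k}\nu_i'\nu_k'\Big[\sum_{j,l}F_{ij}F_{kl}|X_j-X_l|-|(FX)_i-(FX)_k|\Big].$$

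Each bracket is nonnegative by the triangle inequality. Keeping only $k=i$, and in those brackets only the terms with $j=i$ or $l=i$, we obtain

$$U(t)-U(t+1)\ge\sum_{i,j}(\nu_i')^2F_{ij}|X_i-X_j|.$$

*Step 4: total dissipation.* The upper bound in (a) is trivial if $n\alpha>1$. Assume in this step and in Step 6 that $n\alpha\le1$. Then $w_i\ge c/n$ by Theorem 1(a).

By Lemma 1(a), there is $s\le C\log n$ for which the $s$-step kernel of $Y$ is everywhere at least half its stationary distribution. Therefore

$$E[\nu_i(t)\mid\mathcal F_t]\ge(1-\alpha)^sE[\nu_i(t+s)\mid\mathcal F_t]\ge\tfrac12(1-\alpha)^sw_i\ge c/n.$$

By Jensen's inequality, $E[\nu_i(t)^2\mid\mathcal F_t]\ge c/n^2$ as well.

Sum the inequalities of Step 3 over time. Condition the term at time $t$ on $\mathcal F_{t+1}$, for which $F(t)$ and $X(t)$ are measurable. For every $u\ge0$ this gives

$$E\sum_{t\ge0}d_2(t)\le Cn,\qquad E\Big[\sum_{t\ge u}d_1(t)\,\Big|\,\mathcal F_u\Big]\le Cn^2.\tag{14}$$

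Since $d_1(t)\le n\alpha\le1$, expanding the square and conditioning on $\mathcal F_{t+1}$ yields

$$E\Big(\sum_td_1(t)\Big)^2=E\sum_td_1(t)\Big(d_1(t)+2\sum_{u>t}d_1(u)\Big)\le Cn^4.\tag{15}$$

We also need to replace $d_2$ by $D$. By (2), there is $r\ge1$, depending only on $Q$, with $E[\chi_{ij}(t+r)\mid\mathcal F_t]\ge\kappa/2$. Thus

$$\begin{aligned}\frac\kappa2\,ED(X(t))&\le E\sum_{i\ne j}h_{ij}\chi_{ij}(t+r)\big(X_i(t)-X_j(t)\big)^2\\&\le2Ed_2(t+r)+2ED\big(X(t+r)-X(t)\big).\end{aligned}$$

Now $D(z)\le4\alpha\|z\|_2^2$, and Jensen's inequality gives $\|X(u+1)-X(u)\|_2^2\le d_2(u)$. Hence $ED(X(t))\le C\sum_{u=t}^{t+r}Ed_2(u)$. By (14),

$$\sum_tED(X(t))\le Cn.\tag{16}$$

*Step 5: one-step variances.* For any fixed $x\in\mathbb R^n$,

$$\operatorname{Var}\Big(\sum_{i\ne j}F_{ij}(t)(x_j-x_i)\,\Big|\,Y(t)\Big)\le\sigma n\alpha\,D(x).\tag{17}$$

For dependent links this follows from the Cauchy–Schwarz inequality and $\sum_{i\ne j}F_{ij}(t)\le n\alpha$. For independent links the variances add, and we use $\varepsilon b_{ij}\le\alpha$.

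If $y_1,\dots,y_n$ are independent random nodes and $g$ is a function of two nodes, then Lemma 1(c) and Cauchy–Schwarz give

$$\begin{aligned}\operatorname{Var}\sum_{i\ne j}h_{ij}g(y_i,y_j)(x_j-x_i)&\le4\|g\|_\infty^2\sum_i\Big(\sum_j(h_{ij}+h_{ji})|x_i-x_j|\Big)^2\\&\le16\alpha\|g\|_\infty^2D(x).\end{aligned}\tag{18}$$

*Step 6: the upper bound in (a).* Define

$$g(y,y')=\sum_{s\ge0}\Big(\sum_vQ^s(y,v)Q^s(y',v)-\kappa\Big),$$

$$\Gamma_t(x)=\sum_{i\ne j}h_{ij}\,g(Y_i(t),Y_j(t))\,(x_j-x_i).$$

By Lemma 1(a), $\|g\|_\infty\le C$. Hence the linear functional $\Gamma_t$ satisfies $|\Gamma_t(x)|\le C\alpha\|x\|_1$.

Assumption 2 gives $\sum_{i,j}h_{ij}(x_j-x_i)=0$. With the definition of $g$, this implies

$$\begin{aligned}E[\Gamma_t(X(t))-\Gamma_{t+1}(X(t))\mid\mathcal F_t]&=\sum_{i\ne j}h_{ij}(\chi_{ij}(t)-\kappa)\big(X_j(t)-X_i(t)\big)\\&=E[S(t+1)-S(t)\mid\mathcal F_t].\end{aligned}$$

Therefore

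$$\xi(t)=S(t+1)-S(t)+\Gamma_{t+1}(X(t))-\Gamma_t(X(t))$$

is a martingale difference. Given $\mathcal F_t$, the positions $Y_i(t+1)$ are independent. So (17), (18) and $\sigma n\ge1$ give $E\xi(t)^2\le C\sigma n\alpha\,ED(X(t))$. By (16),

$$\sum_tE\xi(t)^2\le C\sigma n^2\alpha.$$

Summing the definition of $\xi$, we find

$$S(\tau)-S(0)=\sum_{t<\tau}\xi(t)+\Gamma_0(X(0))-\Gamma_\tau(X(\tau))+\sum_{t<\tau}\Gamma_{t+1}\big(X(t+1)-X(t)\big).$$

The two middle terms are $O(n\alpha)$. Since $\|X(t+1)-X(t)\|_1\le d_1(t)$, the last sum is at most $C\alpha\sum_td_1(t)$ in absolute value. By (15),

$$E\big(S(\tau)-S(0)\big)^2\le C(\sigma n^2\alpha+n^4\alpha^2).$$

Dividing by $n^2$ and letting $\tau\to\infty$ proves (a).

*Step 7: the upper bound in (b).* If the walk is memoryless, the matrices $F(t)$ are i.i.d. with a doubly stochastic mean. So $w$ is uniform, and $S$ is a martingale for the filtration generated by $F(0),\dots,F(t-1)$.

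Moreover, $\nu(t+1)$, $F(t)$ and $X(t)$ are independent. Hence (13) gives $\sum_tED(X(t))\le2n/\kappa$, with no restriction on $n\alpha$. Apply (17), and apply (18) with $g$ the indicator that two nodes coincide. By the law of total variance,

$$E\big(S(t+1)-S(t)\big)^2\le C\sigma n\alpha\,ED(X(t)).$$

Summing over $t$ and dividing by $n^2$ gives $M\le C\sigma\alpha$. With Step 1, this proves (b). $\square$

**Remark 3.** A walk that is not memoryless may still have $\beta=0$, although by Lemma 2 this happens only on a null set of weights. For such walks the proof gives $c\sigma\alpha\le M\le C\min\{1,\sigma\alpha+n^2\alpha^2\}$. We do not determine the exact order in that case.

## References

[1] V. Anantharam and P. Tsoucas, A proof of the Markov chain tree theorem, *Statist. Probab. Lett.* 8 (1989).

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

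[3] S. H. Cen, V. Srivastava and N. E. Leonard, Robustness and centrality in Markov-switching networks, arXiv:2606.25888.

[4] B. Chazelle, The total $s$-energy of a multiagent system, *SIAM J. Control Optim.* 49 (2011).

[5] S. N. Ethier and J. Lee, The flashing Brownian ratchet and Parrondo's paradox, arXiv:1710.05295.

[6] F. Fagnani and J.-C. Delvenne, Democracy in Markov chains and its preservation under local perturbations, *IEEE Conf. on Decision and Control*, 2010.

[7] F. Fagnani and S. Zampieri, Randomized consensus algorithms over large scale networks, *IEEE J. Sel. Areas Commun.* 26 (2008).

[8] P. Frasca and J. M. Hendrickx, On the mean square error of randomized averaging algorithms, *Automatica* 49 (2013); arXiv:1111.4572.

[9] B. Gerencsér and M. Kornyik, On convergence rate bounds for Markovian push-sum algorithms, arXiv:2611.30824.

[10] C. A. O'Cinneide, Entrywise perturbation theory and error analysis for Markov chains, *Numer. Math.* 65 (1993).

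[11] R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, *IEEE Trans. Automat. Control* 49 (2004).

[12] M. Porfiri, D. J. Stilwell, E. M. Bollt and J. D. Skufca, Random talk: random walk and synchronizability in a moving neighborhood network, *Physica D* 224 (2006).

[13] V. M. Preciado, A. Tahbaz-Salehi and A. Jadbabaie, On asymptotic consensus value in directed random networks, arXiv:1004.3527.

[14] Y. Shang, Multi-agent coordination in directed moving neighborhood random networks, arXiv:0909.3475.

[15] J. D. Skufca and E. M. Bollt, Communication and synchronization in disconnected networks with dynamic topology: moving neighborhood networks, *Math. Biosci. Eng.* 1 (2004).

[16] A. Tahbaz-Salehi and A. Jadbabaie, Consensus over ergodic stationary graph processes, *IEEE Trans. Automat. Control* 55 (2010).

[17] B. Touri and A. Nedić, Product of random stochastic matrices, *IEEE Trans. Automat. Control* 59 (2014).
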